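\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{A Data-Rate Theorem for Quadratic Energy Shaping of Port-Hamiltonian Systems under Event-triggered and Delayed Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many bits are needed to connect a port-Hamiltonian plant, with $m$ ports and port damping $D\succ0$, to a remote controller with energy $\frac12q^\top Kq$, $K\succ0$, so that the energy balance holds whatever the plant is. The link is checked with period $h$ and has delays up to $\tau_M$. Over all deterministic periodic event-triggered schemes, the least average number of bits per period, in the worst case over square-integrable outputs, is finite if and only if $(h+\tau_M)K\prec2D$. It then equals
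\[
\log_2\frac{\det(2D-(\tau_M-h)K)}{\det(2D-(\tau_M+h)K)}
\]
up to an excess of at most $6\log_2m$ plus an absolute constant. The scheme that gives the upper bound knows only $D$ about the nonlinear plant, and it retains the asymptotic stability of the ideal loop on compact energy sublevel sets. Its packets have unbounded length, and this cannot be avoided. For every bound on the packet length we construct a smooth plant that the ideal controller stabilizes globally, but that no scheme with such packets and a bounded input stabilizes even locally.
\end{abstract}

\section{Introduction}

\IEEEPARstart{P}{ort-Hamiltonian} models describe a physical system through its energy, its dissipation and the ports at which it exchanges power \cite{vdS}. In control by interconnection \cite{Ortega}, a second system is attached to these ports so that the total energy has a minimum at the desired state. The resulting guarantee rests on an energy balance. It therefore survives changes of inertia, unmodeled flexible modes and contact with passive environments. When the interconnection runs through a digital network, one wants to know how much communication this guarantee costs.

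The effect of delays has received most of the attention. Sufficient conditions for the stability or passivity of delayed port-Hamiltonian systems are given in \cite{Schiffer,Breiten,ElH}. Wave variables make an analog delayed link passive \cite{AS,NS}, and \cite{CS} determines the damping needed for a sampled virtual spring to be passive. A design based on passivity indices, which covers event triggering and quantization, appears in \cite{Rahnama}. Our starting point is the work of Aranda-Escol\'astico, Colombo, Guinaldo and Visioli \cite{Source}, who introduced periodic event-triggered interconnections of port-Hamiltonian systems with delays. Their matrix inequalities exhibit a trade-off between the triggering threshold and the sum of the sampling period and the delay. These conditions are sufficient, concern a given plant and trigger, and assume real-valued packets. They leave open how little communication is enough.

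For the stabilization of a known plant, the answer is the data-rate theorem \cite{TM,NE,NEMM}, and the information carried by event times is analyzed in \cite{Khojasteh}. Bounds for uncertain linear models are obtained in \cite{Phat,Okano}. Nearly matching rate-cost bounds are known for linear stochastic control \cite{KH}. A recent $H_\infty$ counterpart treats noiseless linear plants with an uncertain initial state \cite{Malik}. Passivity, in contrast, is an inequality over all port signals. For the related property of finite $\ell_p$ gain, Martins \cite{Martins} showed that feedback with finitely many values on each finite horizon cannot achieve it for an unstable linear plant.

The contribution of this paper is a data-rate theorem for passivity, for a controller with quadratic energy and plants with known port damping. We are not aware of an earlier result of this kind. We determine the least average rate over all deterministic periodic event-triggered schemes, up to an additive term that is logarithmic in the number of ports and independent of all other data. The rate per loop becomes exact when many identical controllers share a link. The scheme behind the upper bound preserves the stability given by the energy method for nonlinear plants. We also show that no bound on the peak rate is compatible with passivity, and that each such bound prevents the stabilization, with bounded inputs, of one fixed plant whose model is known to the designer.

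Section II sets up the problem. Section III constructs the scheme and proves its properties. Section IV contains the converse results. Section V evaluates the bound for a pendulum, and Section VI concludes.

\section{Port-Hamiltonian Preliminaries and Problem Formulation}

\subsection{Port-Hamiltonian Systems}

The plant is
\begin{equation}\label{eq:plant}
\begin{aligned}
\dot x&=(J(x)-R(x))\nabla H(x)+G(x)u,\\
y&=G(x)^\top\nabla H(x),
\end{aligned}
\end{equation}
with smooth data, $J=-J^\top$, $R=R^\top\succeq0$ and $u,y\in\mathbb R^m$. We write $|v|_M^2=v^\top Mv$, and $\mathbb B$ for the closed unit ball of $\mathbb R^m$. Two symmetric matrices $D\succ0$ and $K\succ0$ are fixed throughout.

\begin{assumption}\label{a1}
$R\succeq GDG^\top$, and there is a smooth $\mathbb R^m$-valued map $F$ with $\nabla F^\top(J-R)=G^\top$ and $\nabla F^\top G=0$.
\end{assumption}

Thus $\dot H\le u^\top y-|y|_D^2$, and $q=F(x)$ satisfies $\dot q=y$. In a mechanical system, $q$ collects the actuated coordinates and $D$ is a lower bound on their viscous friction.

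The ideal controller is the port-Hamiltonian system
\begin{equation}\label{eq:ideal}
\dot q=y,\qquad u=-\nabla V(q),\qquad V(q)=\tfrac12q^\top Kq,
\end{equation}
started at $q_0=F(x(0))$. The function $F(x)-q$ is a Casimir of the loop, and the shaped energy $\mathcal H=H+V\circ F$ does not increase. The next assumption is needed only for statements on stability.

\begin{assumption}\label{a2}
$\mathcal K$ is a compact connected component of a sublevel set of $\mathcal H$. An interior point $x^*$ of $\mathcal K$ is the only minimizer of $\mathcal H$ on $\mathcal K$, and every solution of the ideal loop starting in $\mathcal K$ converges to $x^*$.
\end{assumption}

\subsection{Problem description: Interconnection through a digital link}

Let $h>0$ and $t_j=jh$. As in \cite{Source}, the sensor decides at each $t_j$ whether to transmit, and packets suffer time-varying delays of at most $\tau_M>0$. We abbreviate $\tau=\tau_M$. An implementation must work when all delays equal $\tau$. Conversely, with synchronized clocks and packets identified by their sampling instant, a buffer reduces every delay sequence to this case.

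Accordingly, for a given $q_0$, a \emph{scheme} consists of two deterministic maps.
\begin{itemize}
\item The encoder produces, for each $j\ge1$, a finite binary string $b_j$ from the restriction of the continuous signal $y$ to $[0,t_j]$. Given $b_1,\dots,b_{j-1}$, the possible values of $b_j$ form a prefix-free set. The absence of an event also informs the receiver, so it is represented by one of these strings.
\item The decoder produces a locally square-integrable input $u$. For each $j\ge0$, the restriction of $u$ to $[0,t_{j+1}+\tau)$ is a function of $b_1,\dots,b_j$.
\end{itemize}
No other structure is imposed. Dynamic triggers, predictors, adaptive laws and arbitrary hold functions are all allowed.

With $q(t)=q_0+\int_0^ty$, define
\begin{equation}\label{eq:W}
W(t)=V(q(t))-V(q_0)+\int_0^t\big(u^\top y-|y|_D^2\big).
\end{equation}
Every plant under Assumption \ref{a1} satisfies
\begin{equation}\label{eq:HW}
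\mathcal H(x(t))-\mathcal H(x(0))\le W(t).
\end{equation}
We call a scheme \emph{passive} if there is a constant $\beta$ such that $W(t)\le\beta$ for all continuous $y$ and all $t\ge0$. Its \emph{rate}, in bits per period, is
\[
\mathcal R=\sup_y\ \limsup_{n\to\infty}\frac1n\sum_{j=1}^n\operatorname{length}(b_j),
\]
where $y$ ranges over the continuous signals in $L^2(0,\infty)$.

\begin{remark}
Passivity is what a plant-independent bound on $\mathcal H(x(t))-\mathcal H(x(0))$ requires. Indeed, any smooth signal $\bar y$ is the output of the plant $\dot s=1$, $\dot q=\bar y(s)$, $\dot a=\bar y(s)^\top(u-D\bar y(s))$, with $H=a$ and $s(0)=0$. This plant satisfies Assumption \ref{a1} and gives equality in \eqref{eq:HW}. Our converse proofs use only smooth signals.
\end{remark}

\textbf{Problem statement}: Given $D$, $K$, $h$ and $\tau_M$, determine the infimum $\mathcal R^*$ of the rates of passive schemes, with $\mathcal R^*=\infty$ if there are none. Design a scheme with rate close to $\mathcal R^*$ that asymptotically stabilizes every plant under Assumptions \ref{a1}--\ref{a2}.

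\section{Control design}

In this section we assume
\begin{equation}\label{eq:cond}
(h+\tau)K\prec2D
\end{equation}
and put
\begin{equation}\label{eq:B}
\mathcal B=\log_2\frac{\det(2D-(\tau-h)K)}{\det(2D-(\tau+h)K)}.
\end{equation}
We first derive an energy identity valid for every scheme, and then a covering lemma. The scheme and its analysis follow.

A linear change of the port variables that preserves $u^\top y$ gives $D=I$ and $K=\operatorname{diag}(\lambda_i)$, where the $\lambda_i$ are the eigenvalues of $D^{-1}K$. All proofs use these coordinates. Define the diagonal matrices
\[
L=2K^{-1}-\tau I,\qquad \Lambda=(L+hI)(L-hI)^{-1},
\]
and $S=(\Lambda L^{-1})^{1/2}$. Condition \eqref{eq:cond} says that $L\succ hI$. Hence $\Lambda\succ I$, and $\mathcal B=\log_2\det\Lambda$.

For locally square-integrable $u$ and $y$, let
\begin{gather*}
\omega=y-\tfrac12u,\qquad g(t)=-u(t+\tau),\\
p(t)=q(t)+\frac12\int_t^{t+\tau}u,\\
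\overline W(t)=|p(t)|_{L^{-1}}^2-V(q_0)+\frac14\int_0^{t+\tau}|u|^2-\int_0^t|\omega|^2 .
\end{gather*}
Here $\omega$ is a wave variable \cite{AS,NS}. The quantity $\overline W$ accounts for the worst motion during the delay, as in minimax control with delayed information \cite{BB}. Let $g_j$ and $\omega_j$ be the means of $g$ and $\omega$ over $T_j=[t_j,t_{j+1})$, and set
\begin{equation}\label{eq:ez}
\begin{aligned}
e_j&=S\big(p(t_j)-\tfrac12Lg_j\big),\\
z_{j+1}&=S\big(p(t_{j+1})-\tfrac12Lg_j\big).
\end{aligned}
\end{equation}
Thus $z_j$ and $e_j$ are the errors before and after the $j$th update, and
\begin{equation}\label{eq:upd}
e_j=z_j-\tfrac12SL(g_j-g_{j-1}).
\end{equation}

\begin{lemma}\label{l:energy}
With $u$ held fixed, $\overline W(t)$ is the supremum of $W(t+\tau)$ over all square-integrable choices of $y$ on $[t,t+\tau]$. In particular, $W(t)\le\overline W(t)$. Moreover,
\begin{equation}\label{eq:id}
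\begin{aligned}
&\overline W(t_{j+1})-\overline W(t_j)\\
&\quad=|e_j|^2-|\Lambda^{-1}z_{j+1}|^2-\tfrac1h|e_j-\Lambda^{-1}z_{j+1}|_L^2\\
&\qquad+\frac14\int_{T_j}|g-g_j|^2-\int_{T_j}|\omega-\omega_j|^2,
\end{aligned}
\end{equation}
and on $T_j$
\begin{equation}\label{eq:y}
y=(\omega-\omega_j)+\tfrac1hS^{-1}(z_{j+1}-e_j)+\tfrac12(u+g_j).
\end{equation}
\end{lemma}

\begin{proof}
All matrices are diagonal, so we may take $m=1$. We have $uy-y^2=u^2/4-\omega^2$, $V(q)=q^2/(L+\tau)$ and $q(t+\tau)=p(t)+\int_t^{t+\tau}\omega$. For a given value $a$ of the last integral, the least value of $\int_t^{t+\tau}\omega^2$ is $a^2/\tau$. The first claim follows from
\[
\max_a\Big(\frac{(p+a)^2}{L+\tau}-\frac{a^2}\tau\Big)=\frac{p^2}L .
\]
Choosing $y=0$ after $t$ gives $W(t)\le\overline W(t)$.

Put $e=e_j/S$ and $z=z_{j+1}/S$. Since $\dot p=\omega-g/2$, we have $\omega_j=(z-e)/h+g_j/2$, which gives \eqref{eq:y}. Apart from the two integrals in \eqref{eq:id}, the increment of $\overline W$ is
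\[
\frac{p(t_{j+1})^2-p(t_j)^2}L+\frac h4g_j^2-h\omega_j^2
=\frac{z^2-e^2}L-\frac{(z-e)^2}h .
\]
Comparing the coefficients of $e^2$, $ez$ and $z^2$ shows that this equals
\[
\frac\Lambda Le^2-\frac{z^2}{L\Lambda}-\frac{(z-\Lambda e)^2}{h\Lambda}.
\]
Since $S^2=\Lambda/L$, this proves \eqref{eq:id}.
\end{proof}

Identity \eqref{eq:id} suggests encoding $z_j$ so that $|e_j|\le|\Lambda^{-1}z_j|$. This amounts to covering the ellipsoid $\Lambda\mathbb B$ by unit balls. Coverings of balls were studied by Rogers \cite{Rogers}, whose random method we use, and asymptotic results for ellipsoids are given in \cite{DPP}. We need a bound that is uniform in the shape of the ellipsoid. Its proof uses two known facts.

\begin{lemma}[\cite{Prekopa}; \cite{LV}, Lemma 5.5]\label{l:known}
(i) A Gaussian measure $Q$ satisfies $Q((1-s)A_0+sA_1)\ge Q(A_0)^{1-s}Q(A_1)^s$ for convex sets $A_0,A_1$ and $0<s<1$.

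(ii) A log-concave probability density on $\mathbb R$ with standard deviation $s$ is at least $1/(8s)$ at its mean.
\end{lemma}

From now on $\gamma=1+1/m$, so that $2\le\gamma^m<3$.

\begin{lemma}\label{l:cover}
There is an absolute constant $C_1$ such that, for every diagonal $\Lambda\succeq I$, some set $\mathcal C\subset\mathbb R^m$ with at most $C_1m^3\det\Lambda$ elements has a point within distance $\gamma^{-2}$ of each point of $\Lambda\mathbb B$.
\end{lemma}

\begin{proof}
Let $A=\gamma^3\Lambda=\operatorname{diag}(A_i)$, so that $\det A\le27\det\Lambda$. It suffices to cover $A\mathbb B$ by balls of radius $\gamma$.

Fix $z\in A\mathbb B$, and put $w_i=1-A_i^{-2}$ and
\[
d=\frac{1-|A^{-2}z|^2}{2+\sum_iw_i}\in\Big[\frac1{(m+1)(m+2)},\frac12\Big].
\]
Let $c$ have the centered Gaussian law $Q_d$ with covariance $d(A^2-I)$, and let $X=|z-c|^2/(2d)$. A Gaussian integration gives
\[
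Z:=\mathbb E\,e^{-X}=\frac{\exp(-|A^{-1}z|^2/(2d))}{\det A}\ge\frac{e^{-1/(2d)}}{\det A}.
\]
Under the tilted law $e^{-X}Q_d/Z$, the variables $z_i-c_i$ are independent Gaussians with means $A_i^{-2}z_i$ and variances $dw_i$. The function
\[
f(s)=Q_d(X\le s)\,e^{-s}/Z
\]
is the density of the sum of $X$, taken under the tilted law, and an independent exponential variable of mean one. The mean of $f$ is therefore
\[
\frac{|A^{-2}z|^2}{2d}+\frac12\sum_iw_i+1=\frac1{2d}.
\]
Its variance is $1+\sum_i(w_i^2/2+w_iA_i^{-4}z_i^2/d)$. This is at most $3+3m/2\le9m$, because
\[
\sum_iw_iA_i^{-4}z_i^2\le|A^{-1}z|^2-|A^{-2}z|^2\le d(m+2).
\]
By Lemma \ref{l:known}(i), the measure $Q_d(z+a\mathbb B)$ is a nondecreasing log-concave function of the radius $a$. Since $s\mapsto\sqrt{2ds}$ is concave, $f$ is log-concave. Lemma \ref{l:known}(ii) now yields
\begin{equation}\label{eq:ball}
Q_d(z+\mathbb B)=f\big(\tfrac1{2d}\big)e^{1/(2d)}Z\ge\frac1{24\sqrt m\,\det A}.
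\end{equation}

If $d\le d'\le\gamma d$, comparison of densities gives $Q_d\le\gamma^{m/2}Q_{d'}\le2Q_{d'}$. Rounding $d$ up to a power of $\gamma$ produces $O(m\log(2m))$ values $d'$. Let $Q$ be the average of the corresponding laws. By \eqref{eq:ball}, $Q(z+\mathbb B)\ge P$ for all $z\in A\mathbb B$, where $1/P=O(m^{3/2}\log(2m))\det A$.

By comparison of volumes, a maximal $1/m$-separated subset of $A\mathbb B$ has at most $(2m+1)^m\det A$ points. Draw $\lceil m\ln(2m+1)/P\rceil$ independent centers from $Q$. The expected number of points of this subset farther than $1$ from all the centers is at most $\det A$. Choose an outcome with at most this many, and add them as centers. The balls of radius $1+1/m$ then cover $A\mathbb B$, and their number is $O(m^{5/2}\log^2(2m))\det A$.
\end{proof}

We now define the scheme. It combines a zooming quantizer \cite{BL} with a relative error bound, as in the sector approach \cite{FX}. Let $r$ be the least integer with $\gamma^r\ge2m$, and let $\sigma=\gamma^{-r}$. Then
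\begin{equation}\label{eq:par}
r+1\le4m^{3/2},\qquad \gamma^{-2}+\sigma^2<1 .
\end{equation}
Both ends store a vector $g_j$ and a scale $\rho_j$, starting from $g_0=Kq_0$ and $\rho_0=0$. The input is $u=-g_0$ on $[0,\tau)$ and $u=-g_j$ on $[t_j+\tau,t_{j+1}+\tau)$, in agreement with the earlier notation. At $t_j$, $j\ge1$, the sensor computes $z_j$ from $q(t_j)$ and $g_0,\dots,g_{j-1}$. An event occurs if
\begin{equation}\label{eq:trigger}
|z_j|>\gamma^{-2}\sigma\rho_{j-1}.
\end{equation}
\begin{itemize}
\item Without an event, $\rho_j=\sigma\rho_{j-1}$ and $c_j=0$.
\item At an event, $\rho_j$ is the least integer power of $\gamma$ that is at least $\max\{|\Lambda^{-1}z_j|,\sigma\rho_{j-1}\}$. The sensor picks $c_j\in\mathcal C$ with $|z_j/\rho_j-c_j|\le\gamma^{-2}$ and sends $\rho_j$ and $c_j$.
\end{itemize}
In both cases
\begin{equation}\label{eq:law}
g_j=g_{j-1}+2\rho_j(SL)^{-1}c_j .
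\end{equation}

Silence is represented by the string $0$. An event is represented by $1$, followed by a header for $\rho_j$ and a fixed-length index for $c_j$. Once $\rho_j$ is positive, write $\rho_j=\gamma^{k_j}$. The first header gives $k_j$ in any prefix-free code of $\mathbb Z$. Later headers give the positive integer $\nu_j=k_j-k_{j-1}+r+1$ in the Elias code \cite{Elias}, which is prefix-free and uses at most $2\log_2\nu_j+1$ bits.

\begin{theorem}\label{t:upper}
Let \eqref{eq:cond} hold. There is $\varepsilon>0$ such that the scheme \eqref{eq:trigger}--\eqref{eq:law} satisfies
\begin{equation}\label{eq:strict}
W(t)\le-\varepsilon\int_0^t\big(|y|^2+|u+Kq|^2\big)
\end{equation}
for all locally square-integrable $y$ and all $t\ge0$. In particular, it is passive with $\beta=0$. Its rate is at most $\mathcal B+6\log_2m+C_0$, where $C_0$ is an absolute constant.
\end{theorem}

\begin{proof}
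Below, $C$ denotes constants that depend only on $D,K,h,\tau$. The initialization gives $p(0)=\frac12Lg_0$, $e_0=0$ and $\overline W(0)=0$. By \eqref{eq:upd} and \eqref{eq:law}, $e_j=z_j-\rho_jc_j$. With or without an event,
\begin{gather*}
|e_j|\le\gamma^{-2}\rho_j,\qquad|\Lambda^{-1}z_j|\le\rho_j,\\
\rho_j^2\le\sigma^2\rho_{j-1}^2+\gamma^2|\Lambda^{-1}z_j|^2 .
\end{gather*}
Since $g=g_j$ on $T_j$, identity \eqref{eq:id} gives
\begin{multline*}
\overline W(t_{j+1})+\gamma^{-2}\rho_{j+1}^2\le\overline W(t_j)\\
+\gamma^{-2}(\gamma^{-2}+\sigma^2)\rho_j^2-\int_{T_j}|\omega-\omega_j|^2 .
\end{multline*}
Summing, and using \eqref{eq:par} and $W\le\overline W$, we obtain
\begin{equation}\label{eq:sum}
\sum_{j\le n}\rho_j^2+\sum_{j<n}\int_{T_j}|\omega-\omega_j|^2\le-CW(t_n).
\end{equation}

Let $\bar\rho_j$ be the sum of $\rho_i$ over $\max\{0,j-\lceil\tau/h\rceil\}\le i\le j$. Since $|g_i-g_{i-1}|\le C\rho_i$, we have $|u+g_j|\le C\bar\rho_j$ on $[t_j,t_{j+1}+\tau)$. Hence \eqref{eq:y} and \eqref{eq:sum} give $\int_0^{t_n}|y|^2\le-CW(t_n)$. Next,
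\[
q(t_j)=K^{-1}g_j+S^{-1}e_j-\frac12\int_{t_j}^{t_j+\tau}(u+g_j).
\]
So the deviation $\tilde u=u+Kq$ from the ideal input satisfies
\begin{equation}\label{eq:dev}
|\tilde u(t)|\le C\big(\bar\rho_j+\|y\|_{L^2(T_j)}\big),\qquad t\in T_j .
\end{equation}
This proves \eqref{eq:strict} at the instants $t_n$. For any other $t$, set $y=0$ after $t$. This leaves $W$ constant after $t$ and does not change the signals before $t$, so \eqref{eq:strict} follows from its validity at the next sampling instant.

Now let $y\in L^2$. Since $\dot W=\tilde u^\top y-|y|^2$, the $L^2(0,t)$ norms satisfy
\[
\varepsilon\|\tilde u\|^2\le-W(t)\le\|\tilde u\|\|y\|+\|y\|^2 .
\]
Thus $W$ is bounded, and by \eqref{eq:sum} the exponents $k_j$ are bounded above. If no event occurs, one bit per period is used. Otherwise let $j_0$ be the first event. The sum of $\nu_j$ over $j_0<j\le n$ telescopes, so the upper limit of its average is at most $r+1$. For $j>j_0$,
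\[
\operatorname{length}(b_j)\le3+\log_2|\mathcal C|+2\log_2\nu_j .
\]
By concavity of the logarithm, the rate is at most $3+\log_2|\mathcal C|+2\log_2(r+1)$. Lemma \ref{l:cover} and \eqref{eq:par} complete the proof.
\end{proof}

\begin{theorem}\label{t:stab}
Let \eqref{eq:cond} hold, and connect the scheme \eqref{eq:trigger}--\eqref{eq:law}, with $q_0=F(x(0))$, to any plant under Assumptions \ref{a1}--\ref{a2}. For every $x(0)\in\mathcal K$ the solution exists for all time, $\mathcal H(x(t))\le\mathcal H(x(0))$, and $x(t)\to x^*$. Moreover $y\in L^2$, so the rate bound of Theorem \ref{t:upper} applies, and
\[
\sup_t|u+Kq|^2\le C\big(\mathcal H(x(0))-\mathcal H(x^*)\big).
\]
Thus $x^*$ is asymptotically stable, and globally so if such sets $\mathcal K$ exhaust the state space.
\end{theorem}

\begin{proof}
By \eqref{eq:HW} and \eqref{eq:strict}, $\mathcal H(x(t))\le\mathcal H(x(0))$. The solution therefore stays in $\mathcal K$ and exists for all time. Stability follows because $x^*$ is the only minimizer on $\mathcal K$. Also $-W(t)\le\mathcal H(x(0))-\mathcal H(x^*)$. Hence \eqref{eq:strict}--\eqref{eq:dev} give $y,\tilde u\in L^2$ and the stated bound on $\tilde u$.

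For the ideal loop, $x^*$ is stable and attracts the compact, forward invariant set $\mathcal K$, so it attracts it uniformly. Given $\epsilon>0$, choose $T$ such that every ideal solution from $\mathcal K$ is within $\epsilon$ of $x^*$ at time $T$. The networked loop is the ideal loop with the additional term $G(x)\tilde u$, and $\int_t^{t+T}|\tilde u|\to0$. Gronwall's inequality on $[t,t+T]$ gives $\limsup_{t\to\infty}|x(t)-x^*|\le\epsilon$.
\end{proof}

\section{Limits of communication}

We first show that no passive scheme has a rate below $\mathcal B$. We then turn to packets of bounded length.

\begin{theorem}\label{t:main}
For all $D,K\succ0$, $h,\tau_M>0$ and $q_0$, the rate $\mathcal R^*$ is finite if and only if $(h+\tau_M)K\prec2D$. In that case
\begin{equation}\label{eq:main}
\mathcal B\le\mathcal R^*\le\mathcal B+6\log_2m+C_0 .
\end{equation}
\end{theorem}

\begin{proof}
Assume \eqref{eq:cond}. The upper bound is Theorem \ref{t:upper}. For the lower bound, we build outputs that expand the error by almost $\Lambda$ per period at no net cost in energy. We then count volumes, as in the classical data-rate theorem \cite{TM,NE}.

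Consider any passive scheme. Take $\mu\in(0,1)$ so close to $1$ that
\[
\varepsilon_\mu=1-\mu^2-\|L\|(1-\mu)^2/h>0 .
\]
For each $\zeta\in\mathbb B$ we construct, period by period, an output with
\begin{equation}\label{eq:adv}
z_1=\zeta,\qquad z_{j+1}=\mu\Lambda e_j\quad(j\ge1).
\end{equation}
Suppose $y$ is defined up to $t_j$. This determines $b_1,\dots,b_j$, hence $u$ and $g$ on $T_j$, and $e_j$. Since $\dot p=\omega-g/2$, prescribing $z_{j+1}$ amounts to prescribing the mean $\omega_j$. By density, there is a smooth $y$, compactly supported in the interior of $T_j$, such that $y-u/2$ has this mean and $\int_{T_j}|\omega-\omega_j|^2\le2^{-j}$.

The input on $[0,t_j+\tau]$ does not depend on the values of $y$ after $t_j$. Smooth continuations are dense, so passivity and Lemma \ref{l:energy} give $\overline W(t_j)\le\beta$. Also, $\overline W(t_1)$ is bounded below uniformly in $\zeta$, because $u$ is fixed on $[0,h+\tau)$. Summing \eqref{eq:id} yields
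\begin{equation}\label{eq:advsum}
\sum_{j\ge1}\Big(\varepsilon_\mu|e_j|^2+\frac14\int_{T_j}|g-g_j|^2\Big)\le C',
\end{equation}
with $C'$ independent of $\zeta$. By \eqref{eq:adv} and \eqref{eq:upd}, the sequences $z_j$ and $g_j-g_{j-1}$ are square summable. Since $u(t)=-g(t-\tau)$, it follows from \eqref{eq:advsum} that $\sum_j\int_{T_j}|u+g_j|^2<\infty$. Thus $y\in L^2$ by \eqref{eq:y}.

Equations \eqref{eq:upd} and \eqref{eq:adv} also show that $e_n-(\mu\Lambda)^{n-1}\zeta$ is a function of $b_1,\dots,b_n$. By \eqref{eq:advsum}, $e_n$ is uniformly bounded. Hence the points $\zeta$ that produce a given sequence $b_1,\dots,b_n$ lie in an ellipsoid of volume at most $C''\det(\mu\Lambda)^{-n}$, with $C''$ independent of $n$ and of the sequence.

Let $a<\mathcal B+m\log_2\mu$. By Kraft's inequality, at most $2^{an}$ sequences have total length at most $an$. The points that produce them form a set of outer measure at most $C''2^{an}\det(\mu\Lambda)^{-n}$, which is summable in $n$. Almost every $\zeta$ therefore belongs to only finitely many of these sets, and so $\mathcal R\ge a$. Letting $a$ increase to its bound and then $\mu\to1$ gives $\mathcal R\ge\mathcal B$.

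Finally, suppose that \eqref{eq:cond} fails. A scheme that is passive for $K$ is passive for $\theta K$, $0<\theta<1$, with $\beta+V(q_0)$ in place of $\beta$. As $\theta$ increases to $2/((h+\tau)\max_i\lambda_i)\le1$, the value of $\mathcal B$ for $\theta K$ tends to infinity. Hence $\mathcal R^*=\infty$.
\end{proof}

\begin{corollary}\label{c:many}
Let \eqref{eq:cond} hold, and let $\mathcal R_n^*$ be the least rate when $n$ copies of the ports and of the controller share one encoder and one link. Then $\mathcal R^*_n/n\to\mathcal B$.
\end{corollary}

\begin{proof}
For the block-diagonal matrices, \eqref{eq:main} reads $n\mathcal B\le\mathcal R_n^*\le n\mathcal B+6\log_2(nm)+C_0$.
\end{proof}

\begin{remark}
In bits per unit time, the lower bound satisfies
\[
\frac{\mathcal B}h\ge\frac1{\ln2}\sum_{i=1}^m\frac{\lambda_i}{1-\tau_M\lambda_i/2},
\]
with equality in the limit $h\to0$. As $\tau_M\to0$, the right side becomes the classical data rate of the unstable system $D\dot q=Kq+u$. Unlike the classical rate, it grows with the delay and diverges at a finite delay. The two extreme cases of \eqref{eq:cond} are familiar: $hK\prec2D$ is the bound for a sampled spring \cite{CS}, and $2D/\tau_M$ is the static stiffness of a wave link of impedance $D$ and round-trip time $\tau_M$ \cite{NS}.
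\end{remark}

\begin{remark}
One may prefer not to charge for silence or for packet boundaries. The number of $n$-tuples of strings of total length at most $an$ is then at most $2^{an}(e(a+1))^n$. The same proof gives $\mathcal R^*\ge\mathcal B-\log_2(e(\mathcal B+1))$, so this convention lowers the bound by only a logarithmic term.
\end{remark}

The scheme of Section III may send arbitrarily long packets. The next lemma shows why. Finitely many possible inputs cannot match all amplitudes of motion, which is also the obstruction in \cite{Martins}. Here, an input that is too weak and an input that is too strong both release energy to the plant. Condition \eqref{eq:cond} is no longer assumed, and $\mathbf e$ is the first unit vector of $\mathbb R^m$.

\begin{lemma}\label{l:game}
Let $N\in\mathbb N$ and $k>0$. There exist $T,\delta>0$ and a finite set $\mathcal W$ of nonzero smooth scalar functions supported in $(0,T)$ with the following property. Take any scheme whose strings have at most $N$ bits, any continuous output on $[0,\bar t\,]$ with $y(\bar t\,)=0$, any $c\in\mathbb R$ and any $A>0$. Then, for some $w\in\mathcal W$, the continuation $y(\bar t+t)=Aw(t)\mathbf e$ gives
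\begin{equation}\label{eq:game}
\int_{\bar t}^{\bar t+T}\!\big((u+c\mathbf e)^\top y-|y|^2\big)+\frac k2\Big|\int_{\bar t}^{\bar t+T}\!y\Big|^2\ge\delta A^2 .
\end{equation}
\end{lemma}

\begin{proof}
Take a smooth $\phi$ supported in $(0,\tau)$ with $\int\phi=1$, and let $b=\int\phi^2$. Choose an integer $n$ with $2\delta:=kn^2/2-nb>0$, and put $T=n\tau$. For $w(t)=\sum_{j=0}^{n-1}w_j\phi(t-j\tau)$, the left side of \eqref{eq:game} divided by $A^2$ is
\begin{equation}\label{eq:gain}
\sum_jf_jw_j-b\sum_jw_j^2+\frac k2\Big(\sum_jw_j\Big)^2,
\end{equation}
where $f_j=A^{-1}\int(\mathbf e^\top u(\bar t+t)+c)\phi(t-j\tau)\,dt$. Because of the delay, $f_j$ depends only on $w_0,\dots,w_{j-1}$. As $w$ varies, the vector $(f_j)$ takes at most $M=2^{N\lceil T/h+1\rceil}$ values.

Put $C_2=\delta+b(n+(n+1)^2)$ and $a_i=(nC_2/\delta)^i\ge1$ for $0\le i\le M$. The $i$th \emph{probe} has $w_j=a_i$ for all $j$. Let $F_i$ be the value of $\max_j|f_j|$ under this probe. The $M+1$ intervals $(\delta a_i/n,\,C_2a_i]$ are disjoint, so some $F_i$ lies outside its own interval.

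If $F_i\le\delta a_i/n$, the probe itself makes \eqref{eq:gain} at least $\delta a_i^2$. If $F_i>C_2a_i$, let $j$ be the first index with $|f_j|>C_2a_i$. Follow the probe before $j$, take $w_j=(n+1)a_i\operatorname{sign}f_j$, and take zero afterwards. The numbers $f_0,\dots,f_j$ are unchanged, so \eqref{eq:gain} is at least
\[
\big(-nC_2+(n+1)C_2-b(n+(n+1)^2)\big)a_i^2=\delta a_i^2 .
\]
The probes and all their modifications of this form constitute $\mathcal W$.
\end{proof}

\begin{theorem}\label{t:peak}
Let $D,K\succ0$, $h,\tau_M>0$ and $N\in\mathbb N$ be arbitrary.

(i) No scheme whose strings have at most $N$ bits is passive.

(ii) There is a smooth plant of dimension $2m+9$, with $H$ bounded below and $F(0)=0$, that satisfies Assumption \ref{a1} and has the following properties. Its shaped energy is positive definite and proper, and its ideal loop is globally asymptotically stable. Yet for every $\bar u>0$ there is $\varrho>0$ such that, under any scheme with $q_0=0$ and strings of at most $N$ bits, some solutions with $F(x(0))=0$ and $x(0)$ arbitrarily close to $0$ violate $|x(t)|\le\varrho$ or $|u(t)|\le\bar u$.
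\end{theorem}

\begin{proof}
For (i), apply Lemma \ref{l:game} repeatedly with $k=\lambda_1$, $A=1$ and $c=\lambda_1\mathbf e^\top q(\bar t\,)$. Each application raises $W$ by at least $\delta$.

For (ii), take $T,\delta,\mathcal W$ from the lemma with $k=\lambda_1/2$. We build a plant that can play any sequence of elements of $\mathcal W$, the sequence being stored in its initial state.

\emph{Step 1: a signal generator.} The horseshoe \cite{Smale} is a smooth diffeomorphism of the two-sphere with a compact invariant set $\Gamma$ on which it is conjugate to the full shift on two symbols. Hence, for a suitable power $\Phi$ of it, $\Gamma$ has a partition into compact sets $\Gamma_w$, $w\in\mathcal W$, such that every sequence in $\mathcal W$ is the itinerary of some point. Choose smooth functions $\psi_w$ equal to $1$ on $\Gamma_w$ and to $0$ on $\Gamma\setminus\Gamma_w$.

Let $\mathcal N$ be the mapping torus of $\Phi$. Its points are $(\eta,\vartheta)$ with $0\le\vartheta\le1$, where $(\eta,1)$ is identified with $(\Phi\eta,0)$. By Whitney's theorem, we may embed this compact three-manifold in the unit sphere of $\mathbb R^8$.

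For $\xi=(\xi_0,\xi')\in\mathbb R\times\mathbb R^8$, write $a=|\xi'|=|\xi|\cos\alpha$ and $\xi_0=|\xi|\sin\alpha$. The cone
\[
\mathcal M=\{\xi\ne0:\ |\alpha-\pi/4|\le\pi/12,\ \xi'/a\in\mathcal N\}
\]
has coordinates $(\eta,\vartheta,\alpha,|\xi|)$. Let $s(a)=e^{-1/a}/(2T)$, and take a smooth $\chi\ge0$ supported in $(1/2,1)$ with $\int\chi=\ln2$. On $\mathcal M$ define a vector field and a function by
\begin{align*}
X&=s(a)\big[\partial_\vartheta-\chi(\vartheta)(\alpha-\pi/4)\partial_\alpha\big],\\
Y&=e^{-1/a^2}\sum_{w\in\mathcal W}\psi_w(\eta)\,w\big(\vartheta/s(a)\big).
\end{align*}
The function $Y$ vanishes unless $0<\vartheta<1/2$.

Extend $X$ and $Y$ to $\mathbb R^9$ with a tubular neighborhood of $\mathcal N$ and a cutoff depending only on $\xi/|\xi|$. Do this so that $X\perp\xi$ and both vanish unless $|\alpha-\pi/4|\le\pi/6$. In that region $a$, $\xi_0$ and $|\xi|$ are comparable. The field in brackets is homogeneous of degree one, and each derivative of $Y$ is $O(e^{-1/a^2+C/a})$ for some $C$. Hence $X$ and $Y$ vanish to infinite order at the origin. It follows that $Y/\xi_0$ and
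\[
\Omega=(X\xi^\top-\xi X^\top)/|\xi|^2,
\]
extended by zero, are smooth. Also $\Omega\xi=X$.

\emph{Step 2: the plant.} The state is $x=(q,v)$ with $v=(v_0,\xi)$ and $q,v_0\in\mathbb R^m$. The set
\[
\mathcal A=\{0\}\cup\{v_0=0,\ \xi\in\mathcal M,\ \eta\in\Gamma,\ V(q)\le8|\xi|^2\}
\]
is closed, so it is the zero set of a smooth function $\kappa\ge0$. Let $U(q)=|q|^4-\frac78V(q)$ and $E^\top=[\kappa I,\ \mathbf eY/\xi_0,\ 0]$. The plant is
\begin{equation}\label{eq:bad}
\begin{aligned}
\dot q&=y=E^\top v=\kappa v_0+Y\mathbf e,\\
\dot v&=E(u-\nabla U-y)+(0,X)-\kappa v .
\end{aligned}
\end{equation}
It has the form \eqref{eq:plant} with $H=\frac12|v|^2+U(q)$,
\[
J=\begin{bmatrix}0&E^\top\\-E&\operatorname{diag}(0,\Omega)\end{bmatrix},\qquad G=\begin{bmatrix}0\\E\end{bmatrix},
\]
and $R=GG^\top+\operatorname{diag}(0,\kappa I)$. Assumption \ref{a1} holds with $F(x)=q$.

\emph{Step 3: the ideal loop.} The shaped energy $\mathcal H=\frac12|v|^2+\frac18V+|q|^4$ is positive definite and proper, and $\dot{\mathcal H}=-|y|^2-\kappa|v|^2$. Consider a solution along which $\dot{\mathcal H}=0$. If $\kappa>0$ at some time, then $v=0$ near that time, and
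\[
0=\dot v_0=-\kappa\nabla\big(\tfrac18V+|q|^4\big).
\]
This forces $x=0$, contradicting $\kappa>0$. So the solution stays in $\mathcal A$, with $Y=0$ and $\dot\xi=X$. If it is not the origin, $\vartheta$ runs through a full cycle, during which $Y$ reproduces a nonzero multiple of some $w\in\mathcal W$. This contradicts $Y=0$. LaSalle's principle gives global asymptotic stability.

\emph{Step 4: the networked loop.} Saturating the input at norm $\bar u$ gives another scheme, and does not change any solution along which $|u|\le\bar u$. We may therefore assume that $|u|\le\bar u$ always. Put $\Psi=\frac12|\xi|^2-\frac18V(q)$. Call a state \emph{ready} if it lies in $\mathcal A$ and
\[
\Psi>0,\qquad\vartheta=0,\qquad q\in\mathbb R\mathbf e,\qquad|\alpha-\pi/4|\le\pi/24 .
\]
Suppose that the state is ready at time $\bar t$, with $|x|\le\varrho$ and $\eta\in\Gamma_w$. We solve \eqref{eq:bad} with $\kappa$ replaced by zero and check that the solution stays in $\mathcal A$. By uniqueness it is then the true solution.

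While $\vartheta\le1/2$, the radius $a$ is constant and $\vartheta=s(a)(t-\bar t\,)$. Thus
\[
y(t)=Aw(t-\bar t\,)\mathbf e,\qquad A=e^{-1/a^2},
\]
whatever the input is. Since $\xi_0\dot\xi_0=y^\top(u-\nabla U-y)$, both $q$ and $\xi_0^2$ change by $O(A)=o(a^2)$. Initially $V(q)<4|\xi|^2$. Hence, if $\varrho$ is small enough in terms of $\bar u$, the inequalities $|\alpha-\pi/4|\le\pi/12$ and $V(q)\le8|\xi|^2$ persist. In the second half of the cycle, $y=0$, both $q$ and $|\xi|$ are constant, and $\alpha-\pi/4$ is halved. The solution therefore stays in $\mathcal A$, and the cycle ends in finite time with $\eta$ replaced by $\Phi\eta$.

Over the cycle, $\Psi$ changes by $\int(u^\top y-|y|^2)$ plus the increment of $\frac34V(q)-|q|^4$. For small $\varrho$, the second derivative of the latter function along $\mathbf e$ is at least $\lambda_1/2$. Let $c$ be its first derivative along $\mathbf e$ at $q(\bar t\,)$. The change of $\Psi$ is then at least the left side of \eqref{eq:game}. By Lemma \ref{l:game}, some choice of $w$ raises $\Psi$ by at least $\delta e^{-2/a^2}$, and the state is then ready again.

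Start with $q=v_0=0$, $\vartheta=0$, $\alpha=\pi/4$ and any small $|\xi|>0$. The port signals in each cycle depend on the initial point $\eta$ only through its itinerary up to that cycle. We may thus choose the elements $w$ successively as above, and then choose $\eta$ with this itinerary. At the start of every cycle, $a^2\ge|\xi|^2/4\ge\Psi(x(0))/2$. The increments of $\Psi$ are therefore bounded away from zero, and $|x|$ exceeds $\varrho$ after finitely many cycles.
\end{proof}

\begin{remark}
The plant \eqref{eq:bad} is chosen before the scheme, so exact knowledge of the model does not help. When \eqref{eq:cond} holds, Theorem \ref{t:stab} stabilizes the same plant globally, with a bound on the average rate that does not depend on $N$. The plant is a worst-case construction and is not analytic.
\end{remark}

\section{Example}

We take the normalized pendulum used in \cite{Source}, with damping $D=0.1$, and ask for its upright position. If $q$ is the angle measured from that position, then
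\[
\ddot q+0.1\dot q-\sin q=u,\qquad y=\dot q .
\]
For $K=2$, the shaped energy $\frac12\dot q^2+1+\cos q+q^2$ is strictly convex and proper. By LaSalle's principle, Assumption \ref{a2} holds on every sublevel set above the minimum. Theorem \ref{t:stab} gives global asymptotic stability whenever $h+\tau_M<0.1$. The same scheme works for any value of the inertia. Table \ref{tab} evaluates \eqref{eq:B} for $h=0.02$.

\begin{table}[h]
\centering
\caption{The bound $\mathcal B$ for $D=0.1$, $K=2$ and $h=0.02$.}
\label{tab}
\begin{tabular}{|c||c|c|c|c|c|c|}
\hline
$\tau_M$&0.02&0.04&0.06&0.07&0.079&0.08\\
\hline\hline
bits per period&0.74&1.00&1.58&2.32&5.36&$\infty$\\
\hline
bits per unit time&37&50&79&116&268&$\infty$\\
\hline
\end{tabular}
\end{table}

For a single pendulum these figures are lower bounds, and the constant $C_0$ is not negligible beside them. By Corollary \ref{c:many}, they are the exact limiting cost per pendulum when many share the link. For comparison, the linearized pendulum has one unstable pole, near $0.95$, and its classical data rate is about $1.4$ bits per unit time. The difference is the cost of keeping the energy balance for every plant with this port damping.

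\section{Conclusions}

For a controller with quadratic energy and plants with positive definite port damping, we have determined the least average bit rate of a passive interconnection through a periodic event-triggered link with delays, up to an additive term logarithmic in the number of ports. One energy identity gives both bounds. The resulting scheme retains the stability of the ideal loop on compact energy sublevel sets. Packets of bounded length cannot give either guarantee for the whole class of plants.

The exact rate for a fixed number of ports remains open, and the codebook of Lemma \ref{l:cover} is not explicit. Other open cases are controllers with nonquadratic energy or internal dynamics, randomized schemes and packet losses.

\begin{thebibliography}{99}

\bibitem{vdS} A. van der Schaft and D. Jeltsema, ``Port-Hamiltonian systems theory: An introductory overview,'' \emph{Found. Trends Syst. Control}, vol. 1, 2014.

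\bibitem{Ortega} R. Ortega, A. van der Schaft, F. Casta\~nos, and A. Astolfi, ``Control by interconnection and standard passivity-based control of port-Hamiltonian systems,'' \emph{IEEE Trans. Autom. Control}, vol. 53, 2008.

\bibitem{Schiffer} J. Schiffer, E. Fridman, R. Ortega, and J. Raisch, ``Stability of a class of delayed port-Hamiltonian systems with application to microgrids with distributed rotational and electronic generation,'' \emph{Automatica}, vol. 74, 2016.

\bibitem{Breiten} T. Breiten, D. Hinsen, and B. Unger, ``Toward a class of port-Hamiltonian systems with time-delays,'' \emph{IEEE Trans. Autom. Control}, vol. 69, 2024.

\bibitem{ElH} I. El Haskouki and H. Gernandt, ``Delay-dependent passivity and stability of linear port-Hamiltonian systems,'' arXiv:2606.13897, 2026.

\bibitem{AS} R. J. Anderson and M. W. Spong, ``Bilateral control of teleoperators with time delay,'' \emph{IEEE Trans. Autom. Control}, vol. 34, 1989.

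\bibitem{NS} G. Niemeyer and J.-J. E. Slotine, ``Stable adaptive teleoperation,'' \emph{IEEE J. Ocean. Eng.}, vol. 16, 1991.

\bibitem{CS} J. E. Colgate and G. G. Schenkel, ``Passivity of a class of sampled-data systems: Application to haptic interfaces,'' \emph{J. Robot. Syst.}, vol. 14, 1997.

\bibitem{Rahnama} A. Rahnama, M. Xia, and P. J. Antsaklis, ``A passivity-based design for stability and robustness in event-triggered networked control systems with communication delays, signal quantizations and packet dropouts,'' arXiv:1704.00592, 2017.

\bibitem{Source} E. Aranda-Escol\'astico, L. J. Colombo, M. Guinaldo, and A. Visioli, ``Event-triggered control of port-Hamiltonian systems under time-delay communication,'' arXiv:2207.06327, 2022.

\bibitem{TM} S. Tatikonda and S. Mitter, ``Control under communication constraints,'' \emph{IEEE Trans. Autom. Control}, vol. 49, 2004.

\bibitem{NE} G. N. Nair and R. J. Evans, ``Stabilizability of stochastic linear systems with finite feedback data rates,'' \emph{SIAM J. Control Optim.}, vol. 43, 2004.

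\bibitem{NEMM} G. N. Nair, R. J. Evans, I. M. Y. Mareels, and W. Moran, ``Topological feedback entropy and nonlinear stabilization,'' \emph{IEEE Trans. Autom. Control}, vol. 49, 2004.

\bibitem{Khojasteh} M. J. Khojasteh, P. Tallapragada, J. Cort\'es, and M. Franceschetti, ``The value of timing information in event-triggered control,'' arXiv:1609.09594, 2016.

\bibitem{Phat} V. N. Phat, J. Jiang, A. V. Savkin, and I. R. Petersen, ``Robust stabilization of linear uncertain discrete-time systems via a limited capacity communication channel,'' \emph{Syst. Control Lett.}, vol. 53, 2004.

\bibitem{Okano} K. Okano and H. Ishii, ``Stabilization of uncertain systems with finite data rates and Markovian packet losses,'' \emph{IEEE Trans. Control Netw. Syst.}, vol. 1, 2014.

\bibitem{KH} V. Kostina and B. Hassibi, ``Rate-cost tradeoffs in control,'' \emph{IEEE Trans. Autom. Control}, vol. 64, 2019.

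\bibitem{Malik} V. Malik, V. Kostina, and B. Hassibi, ``Rate-cost trade-offs in H-infinity control with initial state uncertainty,'' arXiv:2609.21270, 2026.

\bibitem{Martins} N. C. Martins, ``Finite gain $l_p$ stabilization requires analog control,'' \emph{Syst. Control Lett.}, vol. 55, 2006.

\bibitem{BB} T. Ba\c{s}ar and P. Bernhard, \emph{$H^\infty$-Optimal Control and Related Minimax Design Problems}, 2nd ed. Birkh\"auser, 1995.

\bibitem{Rogers} C. A. Rogers, ``Covering a sphere with spheres,'' \emph{Mathematika}, vol. 10, 1963.

\bibitem{DPP} I. Dumer, M. S. Pinsker, and V. V. Prelov, ``On coverings of ellipsoids in Euclidean spaces,'' \emph{IEEE Trans. Inf. Theory}, vol. 50, 2004.

\bibitem{Prekopa} A. Pr\'ekopa, ``Logarithmic concave measures with application to stochastic programming,'' \emph{Acta Sci. Math. (Szeged)}, vol. 32, 1971.

\bibitem{LV} L. Lov\'asz and S. Vempala, ``The geometry of logconcave functions and sampling algorithms,'' \emph{Random Struct. Algorithms}, vol. 30, 2007.

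\bibitem{BL} R. W. Brockett and D. Liberzon, ``Quantized feedback stabilization of linear systems,'' \emph{IEEE Trans. Autom. Control}, vol. 45, 2000.

\bibitem{FX} M. Fu and L. Xie, ``The sector bound approach to quantized feedback control,'' \emph{IEEE Trans. Autom. Control}, vol. 50, 2005.

\bibitem{Elias} P. Elias, ``Universal codeword sets and representations of the integers,'' \emph{IEEE Trans. Inf. Theory}, vol. 21, 1975.

\bibitem{Smale} S. Smale, ``Differentiable dynamical systems,'' \emph{Bull. Amer. Math. Soc.}, vol. 73, 1967.

\end{thebibliography}

\end{document}
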